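# Optimal Sampling Gaps without Policywise Submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampling gap measures how much an optimal adaptive policy loses when it is confined to a random sample that contains each item with probability at least $r$. Tang and Yuan proved that the gap is $1/r$ for policywise submodular utilities, a class defined by an inequality between optimal policies. We determine the gap under the standard assumptions of adaptive monotonicity and adaptive submodularity, which concern single items only. For every $r\in(0,1)$, the gap over cardinality constraints is exactly $\frac{e}{(e-1)r}$. Over $p$-systems it lies between $(p+\frac12)/r$ and $(p+1)/r$. Over independence systems of rank $k\ge2$ it is exactly $(k-1)/r$ when $r\le\frac12$. If items are sampled independently, the gap for a cardinality constraint $k$ converges to $\max\{1/r,\,e/(e-1)\}$ as $k\to\infty$. In that setting the $1/r$ law therefore survives without policywise submodularity precisely up to the rate $1-1/e$.

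## 1. Introduction

An adaptive policy selects items one at a time and observes the state of each before choosing the next. When the pool is large, it is common to give the policy only a random part of it. Removing an item can then hurt in two ways: the policy loses the utility of that item, and it loses what the item would have revealed about the others.

Tang and Yuan (2022) showed that sampling at rate $r$ retains an $r$ fraction of the optimum if the utility is *policywise submodular*. This hypothesis says that further observations never raise the gain of the best policy on a fixed family of remaining sets. In effect, it excludes the second kind of loss. It has to be verified separately for each application, whereas most of the literature assumes only the adaptive monotonicity and adaptive submodularity of Golovin and Krause (2011a). This leads to the following question.

*How much can sampling cost if diminishing returns are assumed only for single items?*

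**Overview of Results.** Let the utility be adaptive monotone and adaptive submodular, with an arbitrary prior, and let $0<r<1$.

- **Arbitrarily correlated sampling (Theorem 1).** The gap over cardinality constraints is exactly $\frac{e}{(e-1)r}$. For $r\le\frac12$ we find its exact value for every budget $k\ge 2$, and also for general independence systems of rank $k$. For $p$-systems we determine the coefficient of $1/r$ to within $\frac12$.
- **Independent sampling (Theorem 3).** For large budgets the gap tends to $\max\{1/r,\,e/(e-1)\}$. Over $p$-extendible systems it is exactly $1/r$ whenever $r\le1/(p+1)$. In particular, it is exactly $1/r$ over matroids when $r\le\frac12$.

The upper bounds for correlated sampling follow from a stronger statement. We distribute the optimal value among the items so that *every* subset retains a fixed fraction of its share (Theorem 2). For independent sampling, we run the random greedy policy on exponential clocks and define the sample through the same clocks. One family of coverage functions gives all lower bounds above $1/r$.

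We do not determine the exact coefficient for $p$-systems, or the exact gap for each finite $k$ when $r>\frac12$.

## 2. Related Works

The closest work is Tang and Yuan (2022), which extends a bound of Fujii and Kashima (2016) for policy-adaptive submodular functions. A later study of streaming (Tang and Yuan 2022b) assumes semi-policywise submodularity. All three hypotheses compare the values of whole policies. We know of no earlier tight bound for correlated sampling under adaptive submodularity and monotonicity alone.

On the full ground set, the adaptive greedy policy achieves $1-1/e$ under a cardinality constraint and $1/(p+1)$ over a $p$-system (Golovin and Krause 2011a, 2011b). These results extend Nemhauser et al. (1978) and Fisher et al. (1978). We reuse their greedy calculations, starting from a sharper inequality (Lemma 2). Deriving a sampling bound from an additive lower bound is familiar from fractional subadditivity (Feige 2009).

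For independent sampling, the analysis of Cui et al. (2021) gives the upper bound $p+1/r$ over $p$-systems; see also Lemma 3 of Tang (2021). For cardinality and matroid constraints this is $1+1/r$, which Theorem 3 improves. Part (b) of that theorem carries the non-adaptive argument of Feldman et al. (2017) and Harshaw et al. (2022) over to policies. Part (a) uses the random greedy algorithm of Buchbinder et al. (2014), in the adaptive form of Gotovos et al. (2015). The usual analysis of that algorithm bounds the selection probability of each item separately. We instead place its whole output inside an independent sample.

Our hard instances hide a good group among similar-looking decoys, as in the oracle lower bounds of Nemhauser and Wolsey (1978) and Badanidiyuru and Vondrák (2014). Here the instance is fully known, and the identity of the good group is stored in item states by additive secret sharing.

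## 3. Preliminaries

We write $S+u$ for $S\cup\{u\}$ and $w(T)$ for $\sum_{u\in T}w_u$. We use the convention $0^0=1$. Proofs omitted from the main text appear in the Appendix.

### 3.1 Independence System

An *independence system* on a finite set $V$ is a nonempty, downward-closed family $\mathcal I\subseteq2^V$. Its *rank* is the largest size of a member. The *cardinality constraint* $k$ consists of all sets of size at most $k$.

The family is a *$p$-system* if, for each $X\subseteq V$, every independent subset of $X$ is at most $p$ times as large as every maximal independent subset of $X$.

It is *$p$-extendible* if, whenever $A\subseteq B\in\mathcal I$, $u\notin B$ and $A+u\in\mathcal I$, some $Y\subseteq B\setminus A$ with $|Y|\le p$ satisfies $(B\setminus Y)+u\in\mathcal I$. Matroids are $1$-extendible.

### 3.2 Items and States

A random *realization* $\Phi:V\to O$ assigns each item a state from a finite set $O$. Its distribution is known and may be arbitrarily correlated.

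A *partial realization* $\psi$ assigns states to a subset $\mathrm{dom}(\psi)\subseteq V$. We write $\Phi\sim\psi$ if $\Phi$ extends $\psi$, and $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$. We consider only partial realizations of positive probability.

For a utility $f:2^V\times O^V\to\mathbb R$, the *marginal* of $u$ given $\psi$ is
$$\Delta(u\mid\psi)=\mathbb E\big[f(\mathrm{dom}(\psi)+u,\Phi)-f(\mathrm{dom}(\psi),\Phi)\mid\Phi\sim\psi\big].$$
It is zero when $u\in\mathrm{dom}(\psi)$.

### 3.3 Policies

A deterministic policy is a finite decision tree that selects an item at each internal node and branches on its state. A randomized policy draws such a tree independently of $\Phi$. If $\pi$ selects the random set $V(\pi)$, its *gain* is
$$F(\pi)=\mathbb E\big[f(V(\pi),\Phi)-f(\emptyset,\Phi)\big].$$

Let $v(T)$ be the largest gain of a policy whose selected set is always an independent subset of $T$. The function $v$ is nonnegative and nondecreasing. We fix a deterministic policy $\pi^*$ that attains $v(V)$ and never repeats an item.

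**Lemma 1.** *Suppose that $\pi$ selects $u_1,u_2,\dots$, possibly with repetitions, and has observed $\psi_j$ after $j$ selections. Then $F(\pi)=\mathbb E\sum_j\Delta(u_j\mid\psi_{j-1})$.*

**Definition 1 (Contribution).** In the notation of Lemma 1, the contribution of item $u$ to $\pi$ is
$$w^\pi_u=\mathbb E\sum_j\mathbf 1[u_j=u]\,\Delta(u_j\mid\psi_{j-1}).$$

We abbreviate $w^{\pi^*}$ to $w$. By Lemma 1, $w(V)=v(V)$.

The *greedy policy on $T$* repeatedly selects an item of largest marginal among the unselected items of $T$ that can be added feasibly. It breaks ties by a fixed order and stops when no such item remains.

### 3.4 Adaptive Submodularity and Sampling Gap

**Definition 2 (Golovin and Krause 2011a).** The utility $f$ is *adaptive monotone and adaptive submodular* if
$$0\le\Delta(u\mid\psi')\le\Delta(u\mid\psi)\qquad\text{for all }u\in V\text{ and }\psi\subseteq\psi'.\tag{1}$$

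We assume (1) throughout, except where stated otherwise.

**Definition 3 (Sampling Gap).** A *sample at minimum rate $r$* is a random set $T\subseteq V$, independent of $\Phi$, with $\Pr[u\in T]\ge r$ for all $u$. The *sampling gap* of a class of constraints is
$$\sup\ \frac{v(V)}{\mathbb E_T[v(T)]}.$$
The supremum ranges over constraints in the class, utilities and priors satisfying (1) with $v(V)>0$, and samples at minimum rate $r$. The *independent sampling gap* also requires the events $\{u\in T\}$ to be mutually independent.

Tang and Yuan use total utilities in place of gains. When $\mathbb E f(\emptyset,\Phi)\ge0$, the two definitions give the same supremum. Indeed, adding a nonnegative constant to numerator and denominator cannot increase the ratio, and shifting $f$ by a constant preserves (1).

## 4. Sampling Gaps for an Adaptive Submodular Function

For $k\ge2$, let
$$\alpha_k=1-\Big(1-\frac1{k-1}\Big)^k.$$
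Both $(1-1/n)^n$ and $1-1/n$ increase with $n$, so $\alpha_k$ decreases from $\alpha_2=1$ to $1-1/e$.

**Theorem 1.** *Let $0<r<1$, $k\ge2$, $p\ge1$ and $d=\lceil r/(1-r)\rceil$.*

*(a) The sampling gap for the cardinality constraint $k$ is at most $1/(\alpha_kr)$, with equality if $r\le\frac12$. For every $r$, the sampling gap over all cardinality constraints is exactly*
$$\frac{e}{(e-1)\,r}.$$

*(b) The sampling gap over independence systems of rank at most $k$ lies between $(k-d)/r$ and $(k-1)/r$. In particular, it equals $(k-1)/r$ if $r\le\frac12$.*

*(c) The sampling gap over $p$-systems is at most $(p+1)/r$ and at least $\frac1{(1-e^{-1/p})r}>(p+\frac12)/r$.*

Section 4.1 proves the upper bounds and Section 4.2 the lower bounds.

### 4.1 Upper Bounds

The natural benchmark for a sample $T$ is the part of $\pi^*$ that falls in $T$. This is not the output of any policy on $T$, because $\pi^*$ may choose those items using states observed outside $T$. The following lemma lets us compare against it nonetheless. Its case $T=V$ is the inequality behind the analysis of Golovin and Krause.

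**Lemma 2.** *Let $\pi$ be a deterministic policy without repetitions, and let $Q=V(\pi)$. Let $\sigma$ be any policy, run on the same realization, with final observation $\psi$. For every fixed $T\subseteq V$,*
$$w^\pi(T)\le F(\sigma)+\mathbb E\sum_{u\in Q\cap T}\Delta(u\mid\psi).\tag{2}$$

*Proof:* Suppose that $\pi$ selects $o_1,o_2,\dots$ and has observed $\chi_j$ after $j$ selections. Let $\sigma@\pi$ run $\sigma$ and then run $\pi$ from its root, ignoring what $\sigma$ observed. This policy need not be feasible.

The policies $\sigma@\pi$ and $\pi@\sigma$ select the same set. Since marginals are nonnegative, Lemma 1 gives
$$w^\pi(V)=F(\pi)\le F(\pi@\sigma)=F(\sigma@\pi)=F(\sigma)+\mathbb E\sum_j\Delta(o_j\mid\psi\cup\chi_{j-1}).$$
We apply (1) to each term in one of two ways:
$$\Delta(o_j\mid\psi\cup\chi_{j-1})\le\begin{cases}\Delta(o_j\mid\psi)&\text{if }o_j\in T,\\ \Delta(o_j\mid\chi_{j-1})&\text{if }o_j\notin T.\end{cases}$$
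The bounds of the second kind have expected sum exactly $w^\pi(V\setminus T)$. Subtracting this quantity from both sides gives (2). $\square$

Items outside $T$ have disappeared from (2), so the classical greedy calculations now apply.

**Lemma 3.** *Let $\pi$ be a feasible deterministic policy without repetitions, and fix $T\subseteq V$.*

*(a) Under the cardinality constraint $k$, suppose that $\pi$ always selects at most $K$ items of $T$, where $K\ge1$. Then the greedy policy on $T$ gains at least $\big(1-(1-1/K)^k\big)\,w^\pi(T)$.*

*(b) Over a $p$-system, the greedy policy on $T$ gains at least $w^\pi(T)/(p+1)$.*

**Theorem 2.** *For every $T\subseteq V$ we have $v(T)\ge c\,w(T)$, where*

- *$c=\alpha_k$ under a cardinality constraint $k\ge2$;*
- *$c=1/(k-1)$ if $\mathcal I$ has rank at most $k$, with $k\ge2$;*
- *$c=1/(p+1)$ if $\mathcal I$ is a $p$-system.*

*Proof:* The third case is Lemma 3(b). In the first two cases, follow $\pi^*$ until it either stops or asks for an item outside $T$. Let $\chi$ be the observation at that moment, and let $A\ge0$ be the expected gain of this first phase.

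The phase ends with observation $\chi$ exactly when $\Phi\sim\chi$. Given $\chi$, put $S=\mathrm{dom}(\chi)$ and form the conditioned instance:

- the ground set is $V\setminus S$, and the prior is conditioned on $\chi$;
- the utility is $f(S\cup\cdot\,,\cdot)$, with the states of $S$ fixed by $\chi$;
- a set $B$ is feasible if $S\cup B\in\mathcal I$.

Its marginals are $\Delta(u\mid\chi\cup\psi)$, so it satisfies (1). Let $W_\chi$ be the total contribution of $T\setminus S$ to the remainder of $\pi^*$ in this instance. All items of the first phase lie in $T$, and hence
$$w(T)=A+\mathbb E[W_\chi].\tag{3}$$

We show that the policy can be continued inside $T$ with conditional gain at least $cW_\chi$. If $\pi^*$ has stopped, then $W_\chi=0$. Otherwise its remainder selects at most $k-|S|$ items, the first of which is outside $T$. It therefore selects at most $K=k-|S|-1$ items of $T$. If $K=0$, then again $W_\chi=0$. Suppose that $K\ge1$.

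Under the cardinality constraint, the remaining budget is $K+1$. By Lemma 3(a), the greedy continuation gains at least $\alpha_{K+1}W_\chi\ge\alpha_kW_\chi$.

For rank at most $k$, every item $u\in T$ that $\pi^*$ selects later satisfies $S+u\in\mathcal I$. By (1), its marginal when selected is at most $\Delta(u\mid\chi)$. The best single feasible item of $T\setminus S$ therefore gains at least $W_\chi/K\ge W_\chi/(k-1)$. If there is no such item, then $W_\chi=0$.

In both cases the total gain is at least $A+c\,\mathbb E[W_\chi]$. By (3) and $c\le1$, this is at least $c\,w(T)$. $\square$

Since $w\ge0$, every sample at minimum rate $r$ satisfies
$$\mathbb E_T[v(T)]\ge c\sum_u\Pr[u\in T]\,w_u\ge c\,r\,v(V).$$
This proves the upper bounds of Theorem 1. Averaging Lemma 3 in the same way gives a guarantee for a policy that evaluates sampled items only.

**Corollary 1.** *On any sample at minimum rate $r$, the greedy policy has expected gain at least $(1-1/e)\,r\,v(V)$ under a cardinality constraint, and at least $r\,v(V)/(p+1)$ over a $p$-system.*

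### 4.2 Lower Bounds

Fix integers $d,K\ge1$, put $k=K+d$, and choose integers $\ell,m$ with $1\le\ell\le k$ and $m>\ell$.

**Items and states.** The ground set consists of a set $H$ of $d$ *hints* and of disjoint groups $G_g$, $g\in\mathbb Z_m$, with $K$ items each. The states of the hints are independent and uniform in $\mathbb Z_m$. Let $\theta$ be their sum. Items of $G_\theta$ have state $1$, and all other group items have state $0$.

**Utility.** For $S\subseteq V$, let $a=|S\cap G_\theta|$, and let $b$ be the number of other groups that $S$ meets. Define
$$f(S,\Phi)=1-\Big(1-\frac aK\Big)\Big(1-\frac1K\Big)^b.$$

**Constraint.** Let
$$\mathcal I_\ell=\{S:|S|\le\ell\}\ \cup\ \{S:S\subseteq H\cup G_g\text{ for some }g\}.$$
This system has rank $k$, and $\mathcal I_k$ is the cardinality constraint $k$. Every maximal independent subset of a set $X$ has size between $\min\{|X|,\ell\}$ and $\min\{|X|,k\}$. Thus $\mathcal I_\ell$ is a $(k/\ell)$-system.

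**Lemma 4.** *This instance satisfies (1).*

*Proof:* For fixed $\theta$, the utility is a coverage function on $\{1,\dots,K\}^{\mathbb Z_m}$ with the uniform measure. The $i$-th item of $G_\theta$ covers $\{x:x_\theta=i\}$. Each item of $G_g$ with $g\ne\theta$ covers $\{x:x_g=1\}$, and hints cover nothing. So $f(\cdot,\phi)$ is monotone and submodular for each realization $\phi$.

Let $S=\mathrm{dom}(\psi)$. We claim that $f(S+u,\phi)-f(S,\phi)$ takes the same value for all realizations $\phi\sim\psi$ of positive probability.

If $\psi$ shows a group item in state $1$, it determines $\theta$, and the claim holds. Otherwise $a=0$, and $b$ is the number of groups that $S$ meets. The increment is zero if $u$ is a hint or belongs to one of those groups. For any other $u$ the increment is $(1-1/K)^b/K$, whether or not $u\in G_\theta$. This proves the claim.

Given $\psi\subseteq\psi'$, choose a realization $\phi\sim\psi'$ of positive probability. By the claim, both $\Delta(u\mid\psi)$ and $\Delta(u\mid\psi')$ are increments of $f(\cdot,\phi)$. Its monotonicity and submodularity give (1). $\square$

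**Lemma 5.** *We have $v(V)=1$ and $v(H)=0$. If $H\not\subseteq T$, then*
$$v(T)\le1-(1-1/K)^\ell+\ell/m.$$

*Proof:* Selecting $H$ and then $G_\theta$ is feasible and gives utility $1$, the largest possible value. Hints alone give utility $0$.

Suppose that $H\not\subseteq T$. Fix a feasible deterministic policy on $T$, and condition on the states of the hints in $T$. At least one hint is missing, so $\theta$ is still uniform.

Run the policy with these hint states, answering $0$ for every group item. While the run has met fewer than $m$ groups, the answers are consistent with some realization, so the next selection keeps its set feasible. Feasible sets meet at most $\ell<m$ groups. By induction, the whole run meets at most $\ell$ groups.

With probability at least $1-\ell/m$, the group $G_\theta$ is not among them. In that event the actual run coincides with this one and ends with $a=0$ and $b\le\ell$. Otherwise its utility is at most $1$. $\square$

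*Proof of the lower bounds in Theorem 1:* Take $d=\lceil r/(1-r)\rceil$ and $k>d$. With probability $r$, let $T$ be $V$ minus one uniformly random hint. With probability $1-r$, let $T=H$. Each group item is sampled with probability $r$, and each hint with probability $1-r/d\ge r$.

By Lemma 5, letting $m\to\infty$ shows that the gap is at least
$$\frac1{r\Big(1-\big(1-\frac1{k-d}\big)^\ell\Big)}.\tag{4}$$

For (a), take $\ell=k$. If $r\le\frac12$, then $d=1$ and (4) equals $1/(\alpha_kr)$. For any fixed $r<1$, (4) tends to $\frac e{(e-1)r}$ as $k\to\infty$.

For (b), take $\ell=1$, so that (4) equals $(k-d)/r$. When $k\le d$ the claimed bound is trivial.

For (c), take $\ell=\lceil k/p\rceil$ and let $k\to\infty$. The limit of (4) is $\frac1{(1-e^{-1/p})r}$, and
$$\frac1{1-e^{-1/p}}=\frac12+\frac12\coth\frac1{2p}>p+\frac12.\qquad\square$$

*Remark:* The gap is $1$ at $r=1$, so it is discontinuous there. Losing a single item can destroy information on which the whole optimal policy depends.

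*Remark:* Monotonicity cannot simply be dropped when negative utilities are allowed. Keep the items, states and sample above, and let $\mathcal I=2^V$. Define the utility as $|S\setminus H|$ minus the number of pairs in $S\setminus H$ that are not contained in $G_\theta$. This function is submodular for each $\theta$, and its increments are again determined by the observations, so it is adaptive submodular.

Here $v(V)=K$, while every set containing a group item outside $G_\theta$ has utility at most $1$. If a hint is missing, the first group item selected lies in $G_\theta$ with probability at most $1/m$, so $v(T)\le1+K/m$. The gap is therefore unbounded even without a constraint.

## 5. Sampling Gaps under Independent Sampling

In Theorem 1 the loss of items and the loss of information multiply. For the constraints in the next theorem, independent sampling replaces this product by a maximum.

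**Theorem 3.** *Let $0<r<1$, and let $T$ contain each item independently with probability at least $r$.*

*(a) Under the cardinality constraint $k\ge1$,*
$$\mathbb E_T[v(T)]\ge\Big(1-\frac1{3\sqrt k}\Big)\min\Big\{r,\,1-\frac1e\Big\}\,v(V).\tag{5}$$
*As $k\to\infty$, the independent sampling gap for this constraint converges to $\max\{1/r,\,e/(e-1)\}$.*

*(b) Over a $p$-extendible system, the greedy policy on $T$ has expected gain at least $\min\{r,\,1/(p+1)\}\,v(V)$. For $r\le1/(p+1)$, the independent sampling gap over these systems is exactly $1/r$.*

### 5.1 Upper Bounds

*Proof of (5):* Let $\rho=\min\{r,1-1/e\}$ and $t=-\ln(1-\rho)\le1$. By discarding sampled items independently, we may assume that every item is sampled with probability exactly $\rho$.

Add $2k$ dummy items that have constant states and do not affect $f$. Selecting a dummy amounts to skipping a step. Give each item $u$, real or dummy, a *threshold* $\xi_u$. The thresholds are exponential with mean $1$, independent of one another and of $\Phi$. We may then realize the sample as
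$$T=\{u\in V:\xi_u\le t\}.$$
A policy that is given $T$ can generate the thresholds from their conditional distribution.

*The process.* Time runs continuously from $0$. At each moment, the $k$ unselected items with the largest current marginals are *active*, with ties broken by a fixed order. An item $u$ is selected when its total active time reaches $\xi_u$. Its state is then observed, and the active set is recomputed. The process ends after $k$ selections.

Our policy runs this process but stops at time $t$ if it has not already ended. No item can be active for longer than $t$, so every real item selected belongs to $T$. The policy is thus feasible on $T$.

*Distribution of the process.* Consider the process without the deadline. Condition on $\Phi$ and on the first $i<k$ selections together with their times. For each unselected item, this history says only that its threshold exceeds its active time so far. By memorylessness, the remaining parts of these thresholds are independent exponentials with mean $1$.

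It follows that the next item is uniform in the active set, that the waiting time is exponential with rate $k$, and that the two are independent. Hence the $k$ waiting times are independent exponentials of rate $k$, jointly independent of $\Phi$ and the sequence of selected items.

The number of selections made by time $t$ is therefore distributed as $\min\{N,k\}$, where $N$ is Poisson with mean $kt$. It is independent of $\Phi$ and the sequence.

*Gain.* Let $F_i$ be the gain of the first $i$ selections without the deadline. Let $\psi_i$ and $M_i$ be the observation and the active set after those selections, and let $Q=V(\pi^*)$. Since $|Q|\le k$, Lemmas 1 and 2, the latter applied to the full ground set, give
$$F_{i+1}-F_i=\frac1k\,\mathbb E\sum_{u\in M_i}\Delta(u\mid\psi_i)\ge\frac1k\,\mathbb E\sum_{u\in Q}\Delta(u\mid\psi_i)\ge\frac{v(V)-F_i}k.$$
Thus $F_i\ge(1-q^i)\,v(V)$ with $q=1-1/k$. Using the independence above and $\mathbb E[q^N]=e^{-t}=1-\rho$, we obtain
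$$\mathbb E_T[v(T)]\ge\mathbb E\big[1-q^{\min\{N,k\}}\big]\,v(V)=\Big(\rho-\mathbb E\big[q^{\min\{N,k\}}-q^N\big]\Big)v(V).\tag{6}$$

*Error term.* For $N>k$ we have $q^k-q^N\le(N-k)/(ek)$. Generate $N$ from a Poisson variable $N'$ of mean $k$ by keeping each point with probability $t$. When $N'>0$, convexity gives $(N-k)^+\le(N/N')(N'-k)^+$. Consequently
$$\mathbb E(N-k)^+\le t\,\mathbb E(N'-k)^+=\frac t2\,\mathbb E|N'-k|\le\frac{t\sqrt k}2.$$
Concavity of $1-e^{-t}$ on $[0,1]$ gives $t\le\rho\,e/(e-1)$. The subtracted term in (6) is therefore at most
$$\frac{\rho}{2(e-1)\sqrt k}\le\frac\rho{3\sqrt k}.\qquad\square$$

*Remark:* This policy uses $O(k|V|)$ marginal evaluations. It evaluates marginals of unsampled items, although it never selects or observes them.

*Proof of the guarantee in (b):* Reveal $T$ gradually, starting with $S=\emptyset$. Call an item $u$ a *candidate* if it has not been examined and $S+u\in\mathcal I$. While there is a candidate, examine one of largest current marginal, and add it to $S$ exactly when it lies in $T$. This is the greedy policy on $T$. Let $G$ be its expected gain and $\psi$ its final observation.

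Condition on $\Phi$, which fixes $Q=V(\pi^*)$. We maintain a set $R\subseteq Q$ of unexamined items with $S\cup R\in\mathcal I$, starting from $R=Q$. Suppose that $u$ is examined with current marginal $\delta$. Every item of $R$ is a candidate, so by (1) its final marginal is at most $\delta$. We update $R$ and record a charge as follows.

- If $u\in R$, remove $u$ from $R$. Charge $0$ if $u\in T$, and $\delta$ otherwise.
- If $u\notin R$ and $u\in T$, use extendibility to remove at most $p$ items from $R$ and restore the invariant. Charge $p\delta$.
- If $u\notin R$ and $u\notin T$, leave $R$ unchanged and charge nothing.

Each charge covers the final marginals of the removed items, because a selected item has final marginal zero. No candidate remains at the end, so $R=\emptyset$. The total charge is therefore at least $\sum_{u\in Q}\Delta(u\mid\psi)$.

Given $\Phi$ and the earlier steps, the examined item lies in $T$ with probability $r_u\ge r$. The expected charge of the step is at most
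$$\max\{1-r_u,\ p\,r_u\}\,\delta\le\max\{1/r-1,\ p\}\;r_u\delta.$$
By Lemma 1, the quantities $r_u\delta$ have expected sum $G$. Apply Lemma 2 to the full ground set, treating the sample as internal randomness of $\sigma$. This gives
$$v(V)\le G+\max\{1/r-1,\ p\}\,G=\max\{1/r,\ p+1\}\,G.\qquad\square$$

### 5.2 Lower Bounds

A single item of value $1$ gives the lower bound $1/r$, as in Tang and Yuan (2022). This completes part (b).

For part (a), use the instance of Section 4.2 with $d=\lceil\sqrt k\rceil$, $\ell=k$ and $m=k^2$. Sample each item independently with probability $r$. All hints survive with probability $r^d$, so Lemma 5 gives
$$\mathbb E_T[v(T)]\le r^d+1-\Big(1-\frac1{k-d}\Big)^k+\frac1k\ \longrightarrow\ 1-\frac1e,$$
while $v(V)=1$. Together with the bound $1/r$ and with (5), this proves the stated limit. $\square$

Taking $\ell=1$ instead gives $\mathbb E_T[v(T)]\to0$. Over all independence systems, then, even the independent sampling gap is infinite.

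## 6. Applications

**Application 1: Policywise Submodular Functions.** For $S\in\mathcal I$ and $R\subseteq V\setminus S$, let $\mathcal I^R_S=\{A\subseteq R:A\cup S\in\mathcal I\}$. Let $\mathrm{opt}(\mathcal J\mid\psi)$ be the largest expected increase in utility over $\mathrm{dom}(\psi)$, conditional on $\psi$, among policies that always select a member of $\mathcal J$. Tang and Yuan (2022) call $f$ *policywise submodular* with respect to $\mathcal I$ if
$$\mathrm{opt}(\mathcal I^R_S\mid\psi)\ge\mathrm{opt}(\mathcal I^R_S\mid\psi')\tag{7}$$
whenever $\psi\subseteq\psi'$, $S=\mathrm{dom}(\psi')\in\mathcal I$ and $R\cap S=\emptyset$.

Suppose that $f$ is adaptive monotone and satisfies (7) for every $\mathcal I$, which is the form of (7) established in each of their applications. Taking $\mathcal I=2^V$ and $R=\{u\}$ yields (1). Our class therefore contains these functions. The containment is strict, because our lower bounds exceed $1/r$.

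For one fixed $\mathcal I$, or without monotonicity, (7) need not imply (1). In that case their induction, run for a fixed set $T$, gives the analogue of Theorem 2 with $c=1$.

**Proposition 1.** *If $f$ satisfies (7), whether or not it satisfies (1), then $v(T)\ge\sum_{u\in T}\max\{w_u,0\}$ for every $T\subseteq V$.*

Averaging over $T$ recovers their upper bound $1/r$.

**Application 2: Active Learning and Viral Marketing.** Version-space reduction and influence spread with full-adoption feedback both satisfy (1) (Golovin and Krause 2011a). For an $\alpha$-approximate policy run on the sample, Tang and Yuan guarantee the fraction $\alpha r$. With the greedy policy, this is $(1-1/e)r$ under a cardinality constraint and $r/2$ over a matroid.

For independent samples, the policies of Theorem 3 achieve $(1-\frac1{3\sqrt k})\min\{r,1-1/e\}$ and $\min\{r,\frac12\}$, respectively. For a large budget, one can thus withhold each item with probability $1/e$ and still approach the guarantee $1-1/e$ that greedy has on the full pool.

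## References

Badanidiyuru, A., J. Vondrák. 2014. Fast algorithms for maximizing submodular functions. *SODA*.

Buchbinder, N., M. Feldman, J. Naor, R. Schwartz. 2014. Submodular maximization with cardinality constraints. *SODA*.

Cui, S., K. Han, T. Zhu, J. Tang, B. Wu, H. Huang. 2021. Randomized algorithms for submodular function maximization with a $k$-system constraint. *ICML*.

Feige, U. 2009. On maximizing welfare when utility functions are subadditive. *SIAM Journal on Computing* 39.

Feldman, M., C. Harshaw, A. Karbasi. 2017. Greed is good: Near-optimal submodular maximization via greedy optimization. *COLT*.

Fisher, M. L., G. L. Nemhauser, L. A. Wolsey. 1978. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study* 8.

Fujii, K., H. Kashima. 2016. Budgeted stream-based active learning via adaptive submodular maximization. *NIPS*.

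Golovin, D., A. Krause. 2011a. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research* 42.

Golovin, D., A. Krause. 2011b. Adaptive submodular optimization under matroid constraints. arXiv:1101.4450.

Gotovos, A., A. Karbasi, A. Krause. 2015. Non-monotone adaptive submodular maximization. *IJCAI*.

Harshaw, C., E. Kazemi, M. Feldman, A. Karbasi. 2022. The power of subsampling in submodular maximization. *Mathematics of Operations Research* 47. arXiv:2104.02772.

Nemhauser, G. L., L. A. Wolsey. 1978. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research* 3.

Nemhauser, G. L., L. A. Wolsey, M. L. Fisher. 1978. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14.

Tang, S. 2021. Beyond pointwise submodularity: Non-monotone adaptive submodular maximization subject to knapsack and $k$-system constraints. arXiv:2104.04853.

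Tang, S., J. Yuan. 2022. Optimal sampling gaps for adaptive submodular maximization. *AAAI*. arXiv:2104.01750.

Tang, S., J. Yuan. 2022b. Streaming adaptive submodular maximization. arXiv:2208.08021.

## Appendix

### A.1 Proof of Lemma 1

It suffices to treat a deterministic tree. Consider a node that selects $u$, and let $\psi$ record the observations on the path to it. The node is reached exactly when $\Phi\sim\psi$. Conditional on reaching it, the expected change in utility is therefore $\Delta(u\mid\psi)$. Along each path these changes telescope to $f(V(\pi),\Phi)-f(\emptyset,\Phi)$. Summing over the nodes, weighted by their probabilities, proves the lemma. $\square$

### A.2 Proof of Lemma 3

Let $Q=V(\pi)$.

(a) Let $F_i$ be the gain of the first $i$ greedy steps, and let $\psi_i$ be the observation after them. Steps taken after $T$ is exhausted count as having marginal zero. For $i<k$, the marginal of step $i+1$ is at least $\Delta(u\mid\psi_i)$ for every $u\in T$. Since $|Q\cap T|\le K$, Lemmas 1 and 2 give
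$$w^\pi(T)\le F_i+K(F_{i+1}-F_i).$$
Equivalently, $w^\pi(T)-F_{i+1}\le(1-1/K)\big(w^\pi(T)-F_i\big)$. Iterating from $F_0=0$ proves the claim.

(b) Fix a realization. Suppose that greedy makes $s$ selections and has final observation $\psi$. Let $S_i$ be the set of its first $i$ items and $\delta_i$ the marginal of the $i$-th. The set of candidates shrinks and marginals do not increase, so $\delta_1\ge\dots\ge\delta_s\ge\delta_{s+1}:=0$.

Let $C_i$ consist of the items $u\in Q\cap T$ with $u\in S_i$ or $S_i+u\notin\mathcal I$. Then
$$\emptyset=C_0\subseteq C_1\subseteq\dots\subseteq C_s=Q\cap T.$$
The set $C_i$ is independent, and $S_i$ is a maximal independent subset of $S_i\cup C_i$. Hence $|C_i|\le pi$.

Each item of $C_i\setminus C_{i-1}$ was a candidate at step $i$, so its final marginal is at most $\delta_i$. Summation by parts gives
$$\sum_{u\in Q\cap T}\Delta(u\mid\psi)\le\sum_{i=1}^s|C_i|(\delta_i-\delta_{i+1})\le p\sum_{i=1}^s\delta_i.$$
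Taking expectations and applying Lemmas 1 and 2 shows that $w^\pi(T)$ is at most $p+1$ times the greedy gain. $\square$

### A.3 Proof of Proposition 1

Fix $T$. For a node of $\pi^*$ with observation $\chi$ and $S=\mathrm{dom}(\chi)$, put $v_\chi=\mathrm{opt}(\mathcal I_S^{T\setminus S}\mid\chi)$. Let $W_\chi$ be the conditional expected sum of the marginals of the items of $T$ that $\pi^*$ selects from that node onward. We prove $v_\chi\ge W_\chi$ by induction from the leaves, where $v_\chi\ge0=W_\chi$.

Suppose that the node selects $u$, and let $\chi'$ be its random child. If $u\in T$, selecting $u$ first gives
$$v_\chi\ge\Delta(u\mid\chi)+\mathbb E[v_{\chi'}]\ge\Delta(u\mid\chi)+\mathbb E[W_{\chi'}]=W_\chi.$$
If $u\notin T$, then $T\setminus S=T\setminus(S+u)$ and $\mathcal I_{S+u}^{T\setminus S}\subseteq\mathcal I_S^{T\setminus S}$. By (7),
$$v_\chi\ge\mathrm{opt}(\mathcal I_{S+u}^{T\setminus S}\mid\chi)\ge\mathbb E[v_{\chi'}]\ge\mathbb E[W_{\chi'}]=W_\chi.$$

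At the root this reads $v(T)\ge w(T)$. Applying it to $\{u\in T:w_u>0\}$ and using that $v$ is nondecreasing completes the proof. $\square$
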